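# The Limits of Interval Prediction in Online Scheduling of a Microgrid Generator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interval prediction gives a microgrid operator a range for each future input. Hajiesmaili, Chau, Chen and Huang introduced it into online generation scheduling, with a competitive ratio of about 2.128 that does not depend on how wide the ranges are. This paper bounds the best possible ratio in terms of the *width* $\Lambda$, the largest ratio between the upper and lower forecasts of a slot's cost without the generator. We consider one fast-responding generator, intervals that are always correct and cover the whole horizon, and the worst case over system parameters. The optimal deterministic ratio equals $\sqrt\Lambda$ if and only if $\Lambda\le\varphi^2$, where $\varphi$ is the golden ratio. As $\Lambda\to\infty$, it is $3-\Theta(\log\Lambda/\Lambda)$. The optimal randomized ratio is $1+(\Lambda-1)/4+O((\Lambda-1)^2)$ as $\Lambda\to1$, and $2-\Theta(1/\sqrt\Lambda)$ as $\Lambda\to\infty$. Wide intervals are therefore worth polynomially more to randomized algorithms than to deterministic ones.

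**Keywords:** Microgrids; interval prediction; competitive analysis; lower bounds

## 1. INTRODUCTION

A microgrid can buy energy or produce it locally. Starting a generator is expensive, so the right choice depends on demand that has not yet arrived. Without forecasts, the algorithm CHASE attains the optimal deterministic competitive ratio of 3 [11]. Hajiesmaili et al. [8] gave a randomized algorithm, *r*CHASE, with ratio about 2.128. They also gave *i*CHASE, which receives upper and lower bounds on future inputs. Its stated guarantee is that its ratio is no worse than that of *r*CHASE.

General results on switching problems already give the optimal randomized ratio of 2 without forecasts [1, 2, 4]. The value of the intervals is the open part, and it raises two questions.

1. **How well can narrow intervals be used?** In particular, can reacting to observed demand beat an on/off plan made from the forecast alone?
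2. **How quickly do wide intervals lose their value?** Does the answer depend on randomization?

**Summary of contributions.** Let $D(\Lambda)$ and $R(\Lambda)$ be the optimal deterministic and randomized ratios for one generator, given correct intervals of width at most $\Lambda$ for the whole horizon. Let $\varphi=(1+\sqrt5)/2$.

- We prove that $D(\Lambda)=\sqrt\Lambda$ for $\Lambda\le\varphi^2$, and that $D(\Lambda)<\sqrt\Lambda$ otherwise (Theorems 1 and 2). The best ratio of a fixed plan is always $\sqrt\Lambda$. Thus, with known prices, fixed plans are optimal among deterministic algorithms exactly up to demand errors of $\pm1/\sqrt5\approx\pm44.7\%$.
- We prove that $D(\Lambda)=3-\Theta(\log\Lambda/\Lambda)$ as $\Lambda\to\infty$ (Theorem 3). The hard forecast places possible demand bursts at geometrically spaced times.
- We determine $R(\Lambda)$ to first order at $\Lambda=1$ (Theorem 4), and prove that $R(\Lambda)=2-\Theta(1/\sqrt\Lambda)$ (Theorem 5).

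The lower bounds use uncertainty in electricity demand only, and they hold for every length of prediction window.

| Reference | Forecast | Deterministic | Randomized |
|---|---|---|---|
| [11] | None | 3, tight | – |
| [1, 2, 4] | None | 3, tight | 2, tight |
| [8] | Intervals | – | at most about 2.128 |
| This work | Narrow intervals | $\sqrt\Lambda$ iff $\Lambda\le\varphi^2$ | $1+\frac{\Lambda-1}{4}+O((\Lambda-1)^2)$ |
| This work | Wide intervals | $3-\Theta(\log\Lambda/\Lambda)$ | $2-\Theta(1/\sqrt\Lambda)$ |

*Table 1: Competitive ratios for one generator, in the worst case over system parameters.*

Sec. 2 discusses earlier work, Sec. 3 sets up the model, and Sec. 4 recalls the offline solution. Secs. 5 and 6 treat deterministic and randomized algorithms, and Sec. 7 concludes.

## 2. RELATED WORK

**Scheduling with switching costs.** The single-generator problem is a two-state metrical task system [5]. Lu et al. [11] described its offline optimum by critical segments, which we use throughout. Bansal et al. [4], Antoniadis and Schewior [2], and Albers and Quedenfeld [1] established the ratio 2 for fractional and randomized scheduling on a line. Menati et al. [12] gave upper and lower bounds for microgrids with a finite window of exact predictions. Their uncertainty lies beyond the window, whereas ours remains even when the window is unlimited.

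**Interval prediction.** For a single ski-rental purchase, the formula in [8, Theorem 4] gives ratio at most $\sqrt\Lambda$. Sun et al. [13] solve ski rental with a probabilistic interval for the number of days. A golden-ratio threshold also occurs there, but it concerns the location of a point prediction. Intervals for individual slots have been used in electric vehicle charging [14] and workload shifting [9]. Multiplicative uncertainty in job sizes is studied in [3, 6]. I know of no earlier bounds in terms of width for repeated on/off decisions.

**Borrowed techniques.** Planning for a central scenario is standard in min-max regret optimization [10]. The prices in Theorem 4 adapt Fujishige's lexicographically optimal base [7]. The lower bound in Theorem 5 follows the method of [1, 2], in which the adversary compares the algorithm with a reference algorithm.

## 3. GENERATION SCHEDULING WITH INTERVAL PREDICTION

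### 3.1 System Model

We use the model of [8]. The nonnegative input $\sigma=(a,h,p)$ of a slot consists of net electricity demand, heat demand and grid price. The slot costs $\psi(\sigma,0)=pa+c_gh$ when the generator is off. It costs $\psi(\sigma,1)=c_m+K(\sigma)$ when the generator is on, where
$$K(\sigma)=\min_{0\le u\le L}\big\{c_ou+p(a-u)^++c_g(h-\eta u)^+\big\}.$$
Here $L$ is the capacity, $c_m$ and $c_o$ are the fixed and incremental running costs, $c_g$ is the price of heat, and $\eta$ is the heat recovery efficiency. The generator is initially off, and each start costs $\beta$. We scale costs so that $\beta=1$.

The algorithm receives componentwise bounds $\underline\sigma(t)\le\sigma(t)\le\overline\sigma(t)$ for all slots in advance. It sees $\sigma(t)$ before acting in slot $t$. The forecast has *width* at most $\Lambda$ if
$$\psi(\overline\sigma(t),0)\le\Lambda\,\psi(\underline\sigma(t),0)\qquad\text{for all }t.$$
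For example, known prices and demands within $\pm\epsilon$ of a point forecast give $\Lambda=(1+\epsilon)/(1-\epsilon)$. Throughout, we write
$$z=\sqrt\Lambda.$$

### 3.2 Problem Definition

An algorithm is *$\rho$-competitive* if its expected cost satisfies $\mathsf{ALG}\le\rho\,\mathsf{OPT}+C$ for all system parameters, all forecasts of width at most $\Lambda$, and all inputs within the forecast. The constant $C$ may depend only on $\Lambda$, and the adversary is oblivious. We define $D(\Lambda)$ and $R(\Lambda)$ as the infima of $\rho$ over deterministic and randomized algorithms. A *fixed plan* is a deterministic on/off schedule that depends only on the forecast.

In the *reduced problem*, each slot has a known on-cost $b\ge0$ and an off-cost $c\in[\ell,\Lambda\ell]$, where $\ell\ge0$ is known.

**Lemma 1.** *Any ratio $\rho\ge1$ achievable in the reduced problem is achievable in the microgrid.*

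*Proof.* Both $K(\sigma)$ and
$$\psi(\sigma,0)-K(\sigma)=\max_{0\le u\le L}\{p\min(a,u)+c_g\min(h,\eta u)-c_ou\}$$
are nondecreasing in $\sigma$. Subtract $K(\sigma)-K(\underline\sigma)\ge0$ from both costs of a slot. The on-cost becomes the known value $b=c_m+K(\underline\sigma)$. The off-cost lies between $\psi(\underline\sigma,0)$ and $\psi(\overline\sigma,0)$. Restoring a nonnegative cost common to all schedules preserves the ratio. □

### 3.3 Hard Instances

Take $h=c_o=\eta=0$, $p=1$ and $L$ large. Then $c=a$ and $b=c_m$, so every reduced instance with constant $b$ is a microgrid instance.

Our other hard forecasts are periodic and have two kinds of pieces.

- A *gap* of rational length $g$ is a run of slots with $c=0$ and total on-cost $g$. Our arguments allow any subdivision of a gap into slots.
- A *block* is a run of slots with $b=0$.

To realize these in the microgrid, choose a small $c_m$ that divides all gap lengths. The block slots now have on-cost $c_m$. This does not help the algorithm, and the increase in $\mathsf{OPT}$ per period vanishes as $c_m\to0$. In each such construction, the algorithm's expected cost is at least 1 per period, so the lower bound transfers.

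To *attack* a block, the adversary uses the upper costs up to and including the first slot of the block in which the algorithm is on. It uses the lower costs afterwards.

## 4. OVERVIEW OF THE OFFLINE SOLUTION

### 4.1 Continuous Time

Treat each slot as a unit interval on which $b,c,\ell$ are constant rates. We allow trajectories $y(t)\in[0,1]$, with cost
$$\int\big((1-y)c+yb\big)+\mathrm{Var}^+(y),$$
where $\mathrm{Var}^+$ is the total upward movement.

This gives no extra power (cf. [5]). At the start of a slot, an algorithm can compute its trajectory through the slot and use the cheapest value on it instead. Neither part of the cost increases. To implement fractional values, draw one uniform $U\in[0,1]$ and run the generator when $y>U$. The expected cost equals the fractional cost.

A *schedule* is a 0/1 trajectory with finitely many switches that begins and ends off. In the upper bounds we append a slot with $c=\ell=0$ and $b=1$, which leaves $\mathsf{OPT}$ unchanged.

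### 4.2 Cost Accounting

Let $x(0)=0$, and let $x$ move at rate $c-b$, clipped to $[0,1]$. This is the cumulative cost difference $\Delta$ of [8, 11], shifted by 1. The appended slot returns it to 0. Define the *overflow*, *underflow* and *mass* rates
$$o=(c-b)^+\mathbf 1_{x=1},\qquad w=(b-c)^+\mathbf 1_{x=0},\qquad \mu=c-o.$$
Then $\mu\ge0$ and $x'=\mu+w-b\le\mu$. The mass of an interval is the integral of $\mu$ over it.

Let $A$ be the schedule that is on at time $t$ exactly when, from $t$ onward, $x$ takes the value 1 before the value 0. For a continuous piecewise linear $\xi$ with values in $[0,1]$, let $\mathrm{sw}_\xi(S)$ charge $\xi(t)$ for each start of a schedule $S$ and $1-\xi(t)$ for each stop.

**Lemma 2.** *Every schedule $S$ satisfies*
$$\mathsf{cost}(S)=\int_{S\text{ off}}c+\int_{S\text{ on}}(b+\xi')+\mathrm{sw}_\xi(S),\tag{1}$$
$$\mathsf{cost}(S)=\int\mu+\int_{S\text{ off}}o+\int_{S\text{ on}}w+\mathrm{sw}_x(S).\tag{2}$$
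*In particular, $A$ is optimal (as shown in [11]) and $\mathsf{OPT}=\int\mu$.*

*Proof.* Each on-interval $(s,t]$ satisfies $\xi(s)+\int_s^t\xi'+1-\xi(t)=1$. This gives (1), and $\xi=x$ gives (2). The last three terms of (2) are nonnegative and vanish for $A$. □

For fractional trajectories we use the pointwise identity
$$(1-y)c+yb=\mu+(1-y)o+yw-yx'.\tag{3}$$

## 5. DETERMINISTIC ONLINE ALGORITHMS

### 5.1 Narrow Intervals

Let $\hat c=z\ell$ be the geometric midpoint of the forecast, so that $\hat c/z\le c\le z\hat c$. **In Secs. 5.1 and 5.2, the quantities $x,o,w,\mu,A$ are computed from $\hat c$.** They are therefore known in advance, and $A$ is a fixed plan.

**Theorem 1.** *For every $\Lambda\ge1$, the plan $A$ is $z$-competitive, and no fixed plan has a smaller ratio. Moreover, $D(\Lambda)\ge\min\{z,\,2-1/\Lambda\}$. In particular, $D(\Lambda)=\sqrt\Lambda$ for $\Lambda\le\varphi^2$.*

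*Proof. Upper bound.* Apply (1) with $\xi=x$ to the true costs of two schedules $S$ and $O$. This gives $z\,\mathsf{cost}(O)-\mathsf{cost}(S)=P-Q$, where
$$P=z\,\mathrm{sw}_x(O)+\int\pi,\qquad Q=\mathrm{sw}_x(S)+\int_{S\text{ on}}w+z\int_{S\text{ off}}o,\tag{4}$$
and $\pi$ is given by the following table.

| | $O$ on | $O$ off |
|---|---|---|
| $S$ on | $(z-1)\mu+zw$ | $zc-\mu\ \ (\ge o)$ |
| $S$ off | $z\hat c-c+zw$ | $(z-1)c+zo$ |

Every entry is nonnegative, and $Q=0$ when $S=A$.

*Lower bounds.* Repeat a gap of length 1 followed by a block. An algorithm that is ever on in the block pays at least 1 in that period, either for a start or for the whole gap.

Against a fixed plan, let the block's upper and lower costs total $z$ and $1/z$. Use the lower costs if the plan is ever on in the block, and the upper costs otherwise. The plan pays at least $z$ times the smaller of 1 and the block's total cost, and an offline schedule pays only this smaller amount.

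Against a general algorithm, put $\rho=\min\{z,2-1/\Lambda\}$. Let the block's upper and lower costs total $\rho$ and $\rho/\Lambda$, with upper cost at most $\epsilon$ in each slot. Attack every block.

If the algorithm stays off in the block, it pays $\rho$ against an offline cost of at most 1. Otherwise, let $X$ be what it pays in the block before it is first on. It pays at least $1+X$ in the period. The offline cost is at most $\epsilon+\min\{1,\,X+(\rho-X)/\Lambda\}$, and
$$1+X\ge\rho\min\{1,\,X+(\rho-X)/\Lambda\}.$$
Indeed, this is immediate for $X\ge\rho-1$. On $[0,\rho-1]$, the linear inequality $1+X\ge\rho(X+(\rho-X)/\Lambda)$ holds at both endpoints, because $\rho^2\le\Lambda$ and $\rho\le2-1/\Lambda$. Let the number of periods grow, and then let $\epsilon\to0$.

Finally, $z\le2-1/z^2$ is equivalent to $(z-1)(z^2-z-1)\le0$. □

### 5.2 The Threshold Is Sharp

Beyond the threshold, a short delay pays for itself. If costs remain high during the delay, the offline schedule loses more by staying off than the algorithm loses by starting late. We must show that every forecast regularly offers either this opportunity or another one.

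**Theorem 2.** *If $\Lambda>\varphi^2$, then $D(\Lambda)<\sqrt\Lambda$.*

*Proof.* Set
$$\delta=\frac{z^2-z-1}{80z^2+40}\in\Big(0,\frac1{80}\Big),\qquad \kappa=\frac\delta{9z},\qquad M=\frac12+48\cdot5^{\lceil1/\kappa\rceil+1}.$$
Cut the horizon into consecutive *windows* of mass $M$, leaving a remainder of smaller mass. Our schedule $S$ follows $A$ except for changes inside windows. We show that each window contributes at least $\kappa$ to $P-Q$ in (4), for every schedule $O$.

Below, $P$ and $Q$ refer to one window. Its *core* is what remains after removing an initial part of mass $1/2$. Since $z>3/2$, the table shows that
$$\pi\ge\mu/3\quad\text{wherever }S\text{ and }O\text{ agree}.\tag{5}$$
Call a time *low* if $x\le\delta$ and *high* if $x\ge1-\delta$. Divide the core into four quarters of equal mass. The forecast alone determines which of the following cases applies.

**Case 1: $\int o\ge\kappa$ on the core.** Keep $S=A$, so that $Q=0$. If $O$ is off whenever $o>0$ in the core, then $P\ge\kappa$.

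Otherwise $O$ is on at some core time $t$ with $x(t)=1$. On an interval of mass $1/2$ ending at $t$, we have $x\ge1/2$, so $A$ is on. Either $O$ is on throughout this interval, giving $P\ge1/6$, or it starts there, giving $P\ge1/2$.

In the remaining cases, $\int o<\kappa$ on the core.

**Case 2: every quarter contains a low time and a high time.** Choose times $t_0<t_1<t_2<t_3$ that are high, low, high and low. Move $t_1$ and $t_2$ inward until $\delta<x<1-\delta$ between them. On $(t_1,t_2)$ we then have $o=w=0$ and $\mu=\hat c$, and the mass exceeds $1/2$.

Let $I$ be an initial part of $(t_1,t_2]$ of mass $1/20$. By the end of $I$, the algorithm has observed
$$F=\int_I(z\hat c-c).$$
Let $S$ be off on $(t_0,t_3]$, with one exception: if $F<4(z+1)\delta$, it is on from the end of $I$ until $t_2$. Leaving $A$ at $t_0$, rejoining it at $t_3$, and the overflow together contribute at most $3\delta$ to $Q$.

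Suppose first that $F\ge4(z+1)\delta$. Since $z\hat c-c\le(z^2-1)c$, we have $\pi\ge(z\hat c-c)/(z+1)$ on $I$. Hence $P\ge4\delta\ge Q+\delta$.

Suppose next that $F<4(z+1)\delta$. The extra start occurs at $x\le\delta+1/20$ and the extra stop at $x\ge1-\delta$, so $Q\le1/20+5\delta$. If $O$ is off throughout $I$, then
$$P\ge(z-1)\Big(\frac z{20}-F\Big)\ge\frac{z^2-z}{20}-4(z^2-1)\delta=\frac1{20}+6\delta.$$
Otherwise $O$ is on somewhere in $I$. Extend $I$ to an initial part $I'$ of $(t_1,t_2]$ of mass $1/2$. If $O$ remains on to the end of $I'$, then $P\ge3/20$ by (5). If not, it stops at $x\le1/2+\delta$, so $P\ge1/2-\delta$. Both bounds exceed $1/20+6\delta$. Thus $P-Q\ge\delta$ throughout Case 2.

**Case 3: some quarter has no low time or no high time.** In that quarter $A$ never starts or never stops, so it switches at most once. It is therefore constant on a subinterval $J_0$ with half the quarter's mass. For an interval $J\subseteq J_0$, put
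$$e(J)=\inf_Jx+1-\sup_Jx\in[\delta,1].$$
A start and a stop in $J$ contribute at least $e(J)$ to $\mathrm{sw}_x$.

Begin with $J=J_0$ and divide it into five parts of equal mass. If some part $J'$ has $e(J')>e(J)+\kappa$, replace $J$ by $J'$ and repeat. There are at most $1/\kappa$ replacements. We end with an interval $J$ whose parts $J_1,\dots,J_5$ each have mass at least 6. The infimum and supremum of $x$ on each part are within $\kappa$ of those on $J$.

Suppose that $A$ is off on $J$ and that $\int w\ge\kappa$ on $J_2\cup J_3\cup J_4$. Keep $S=A$, so that $Q=0$. One of the following holds:

- $O$ is off throughout $J_1$ or throughout $J_5$, and $P\ge2$.
- $O$ is on throughout $J_2\cup J_3\cup J_4$, and $P\ge\kappa$.
- $O$ both stops and starts in $J$, and $P\ge\delta$.

In all other situations, let $S$ take the state opposite to $A$ between a time in $J_2$ and a time in $J_4$. Choose the cheapest such times for the required switches, allowing endpoints. Then $Q\le e(J)+(2+z)\kappa$.

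If $O$ agrees with $S$ throughout one of $J_1,J_3,J_5$, then $P\ge2\ge Q+\kappa$. Otherwise $O$ disagrees with $S$ somewhere in each of them, so it both starts and stops in $J$. Then
$$P-Q\ge(z-1)\delta-(2+z)\kappa=(9z^2-10z-2)\kappa\ge\kappa.$$

**Summation.** Let $O$ be optimal for the true costs. The remainder contributes a nonnegative amount. Also $\mathsf{OPT}\le\mathsf{cost}(A)\le z\int\mu$, so there are at least $\mathsf{OPT}/(zM)-1$ windows. Therefore
$$\mathsf{cost}(S)\le\Big(z-\frac{\kappa}{zM}\Big)\mathsf{OPT}+\kappa.\qquad\square$$

### 5.3 Wide Intervals

From here on, $x,o,w,\mu$ refer to the true costs.

CHASE starts at $x=1$ and stops at $x=0$. Our algorithm stops earlier if the upper forecast rules out a quick return to $x=1$. It tests this at $k$ scales. Whenever a test fails, the lower forecast forces additional cost on the offline optimum.

**Algorithm 1** (integer parameter $k\ge1$).

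1. Start when $x$ reaches 1, and stop when $x$ reaches 0.
2. While on, run a test the first time since the last start that $x$ falls to $q_j=3^{-j}$, for each $j=1,\dots,k$.
3. In test $j$, let $W_j$ be the shortest interval beginning now with $\int_{W_j}b=2q_j/3$. Stop if $\Lambda\int_{W_j}\ell<2/3$.

The interval $W_j$ exists because $x$ ends at 0.

**Theorem 3.** *Let $N=2\lceil\log_{9/8}\Lambda\rceil+2$. For every integer $k\ge1$,*
$$\frac3{1+9N/\Lambda}\le D(\Lambda)\le3-\min\Big\{3^{-k-1},\ \frac{4k}{3\Lambda+2k}\Big\}.$$
*Taking $k=\lfloor\log_9\Lambda\rfloor$ gives $D(\Lambda)=3-\Theta(\log\Lambda/\Lambda)$ as $\Lambda\to\infty$.*

*Proof. Upper bound.* Algorithm 1 is on during overflow and off during underflow. By (2), its excess over $\mathsf{OPT}$ equals its $\mathrm{sw}_x$ charge. Consider a cycle from one start to the next, with a stop at $x=q$. Charge the stop and the next start to this cycle, for an excess of $2-q$. The excess outside complete cycles is at most 2.

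Suppose that all tests fail, so that $q=0$. Before the right endpoint of $W_j$ we have $x>q_j/3$. The intervals $W_j$ are therefore disjoint and precede the stop. Each has mass at least $2/(3\Lambda)$: either $\mu=c\ge\ell$ throughout it, or $x$ climbs from $q_j$ to 1 within it. The final climb from 0 to 1 adds mass at least 1. Hence the ratio of excess to mass is at most
$$\frac2{1+2k/(3\Lambda)}=2-\frac{4k}{3\Lambda+2k}.$$

Suppose that a test succeeds at $q=q_j$. Then $x$ cannot reach 1 within $W_j$. If $x$ visits 0 before the next start, the cycle has mass at least 1. Otherwise $\mu=x'+b$ during the off period, whose mass is thus at least $1-q+2q/3$. In both cases, the ratio of excess to mass is at most
$$\frac{2-q}{1-q/3}\le2-\frac q3\le2-3^{-k-1}.$$
Summing over cycles gives the upper bound.

*Lower bound.* Measure position $\tau$ by the total length of the gaps so far, and let $\|\tau\|$ be its distance to the nearest integer. On $(0,n]$, put a block at each integer and at each $\tau$ with
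$$\|\tau\|=\tfrac12(8/9)^j,\qquad0\le j\le\lceil\log_{9/8}\Lambda\rceil.$$
There are $N$ blocks per period. A block's upper and lower costs total 2 and $2/\Lambda$, and each slot has upper cost at most $1/\Lambda$.

A *step* is a gap of length $g$ followed by the block at position $\tau$. If the gap touches an integer, then $g,\|\tau\|\le1/\Lambda$. Otherwise $g\le\|\tau\|/8$. Let $x_0$, $x_1=(x_0-g)^+$ and $x_2$ be the values of $x$ before the gap, after the gap and after the block. The step has mass $x_2-x_1$.

Define the potential
$$\Phi(\tau,x)=\big(x-\tfrac12\|\tau+x\|\big)^+,$$
which is nondecreasing in $x$. Write $\Phi_0=\Phi(\tau-g,x_0)$ and $\Phi_2=\Phi(\tau,x_2)$. The adversary attacks if $\Phi_0>0$ or if $\tau$ is an integer. Otherwise it uses the lower costs.

Let $Z$ be the algorithm's cost in the step minus $3(x_2-x_1)$. We claim that
$$Z+\Phi_2-\Phi_0\ge-9/\Lambda.\tag{6}$$

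**Case 1: there is no attack.** Then $\Phi_0=0$ and the mass is at most $2/\Lambda$, so (6) holds.

**Case 2: there is an attack, and the algorithm is on throughout the gap and in the block's first slot.** It pays at least $g$, and the mass is at most $3/\Lambda$. Also $\Phi_2\ge\Phi(\tau,x_1)\ge\Phi_0-g$. Thus (6) holds.

**Case 3: any other attack.** If the algorithm is never on in the block, it pays 2. Otherwise it pays for a start in this step, and it also pays all but at most $3/\Lambda$ of the block's total cost. Either way, it pays at least $1+(x_2-x_1)-3/\Lambda$. Since $\|\tau+x_2\|\le\|\tau\|+1-x_2$,
$$Z+\Phi_2\ge2x_1+\frac{1-x_2}2-\frac{\|\tau\|}2-\frac3\Lambda\ge2x_1-\frac{\|\tau\|}2-\frac3\Lambda.$$
If the gap touches an integer, then $\Phi_0\le x_1+1/\Lambda$, and (6) follows. Otherwise, with $v=x_0-g$, we have
$$0<\Phi_0\le v+g+\frac{|v|}2-\frac{\|\tau\|}2.$$
As $\|\tau\|\ge8g$, this forces $v>2g$. Hence $v=x_1$ and $\Phi_0\le2x_1-\|\tau\|/2$, which proves (6).

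Summing (6) gives $3\,\mathsf{OPT}\le\mathsf{ALG}+9nN/\Lambda+1$. Each period ends with an attack. In each period the algorithm therefore pays for that whole block, for a start, or for all the gaps. Hence $\mathsf{ALG}\ge n$, and
$$3\,\mathsf{OPT}\le(1+9N/\Lambda)\,\mathsf{ALG}+1.$$
Let $n\to\infty$. □

## 6. RANDOMIZED ONLINE ALGORITHMS

### 6.1 Narrow Intervals

The idea is to spread the start-up costs over the slots, so that each slot becomes a separate choice between a known price and an uncertain one.

**Theorem 4.** *For every $\Lambda\ge1$,*
$$1+\frac{z-1}{2\Lambda}\le R(\Lambda)\le1+\frac{z-1}2.$$
*Hence $R(\Lambda)=1+(\Lambda-1)/4+O((\Lambda-1)^2)$ as $\Lambda\to1$.*

*Proof. Upper bound.* We may assume that every $\ell_t$ is positive, by replacing zero off-costs with arbitrarily small known ones. Fix $\xi_0=0$ and $\xi_T=1$. Choose $\xi_1,\dots,\xi_{T-1}\in[0,1]$ to minimize
$$\sum_t\lambda_t^2/\ell_t,\qquad\text{where }\lambda_t=b_t+\xi_t-\xi_{t-1},$$
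and interpolate $\xi$ linearly. Put $\theta_t=\lambda_t/\ell_t$.

The derivative with respect to $\xi_t$ is $2(\theta_t-\theta_{t+1})$. Thus $\xi_t=0$ when $\theta_t>\theta_{t+1}$, and $\xi_t=1$ when $\theta_t<\theta_{t+1}$. Every schedule that is on exactly on a sublevel set of $\theta$ therefore has $\mathrm{sw}_\xi=0$. Also $\theta\ge0$, since a maximal run of negative values would have $\sum\lambda_t=1+\sum b_t>0$.

Define a nonincreasing function $q$ by $q(\theta)=1$ for $\theta\le1$, by $q(\theta)=0$ for $\theta>\Lambda$, and otherwise by
$$q(\theta)=\frac{\Lambda/\theta-1}{\theta+\Lambda/\theta-2}.$$
Draw one uniform $U$, and run the generator in the slots with $q(\theta_t)>U$. By (1),
$$\mathsf{ALG}=\sum_t\big(q(\theta_t)\lambda_t+(1-q(\theta_t))c_t\big),\qquad\mathsf{OPT}\ge\sum_t\min\{\lambda_t,c_t\}.$$
Corresponding terms are equal unless $1<\theta\le\Lambda$. In that range, put $s=\theta+\Lambda/\theta\ge2z$. The ratio of the terms is at most
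$$1+\max\big\{q(\theta)(\theta-1),\ (1-q(\theta))(\Lambda/\theta-1)\big\}=1+\frac{\Lambda+1-s}{s-2}\le1+\frac{z-1}2.$$

*Lower bound.* Repeat a gap of length 1 followed by a block of two slots. The first slot has known cost $1-1/z$. The second costs 1 or $1/\Lambda$, according to an independent fair coin.

An algorithm that is on in the first slot pays at least 1 in the period. Otherwise a start in the second slot saves nothing, so its expected cost is at least
$$1-\frac1z+\frac{1+1/\Lambda}2=1+\frac{(1-1/z)^2}2\ge1.$$
The expected offline cost per period is at most
$$\frac12+\frac12\Big(1-\frac1z+\frac1\Lambda\Big)=1-\frac{z-1}{2\Lambda}.$$
Averaging over the coins and letting the number of periods grow proves the bound. □

### 6.2 Wide Intervals

Without forecasts, the fractional rule $y=x$ attains ratio 2. We correct it on short batches. If a batch guarantees some demand, we cancel opposite movements of $y$. If it has little possible demand, we lower $y$ early. Both corrections need room on either side of $y$, so we also move less near the boundaries.

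**Algorithm 2.** Put $\gamma=1/(400z)$. Let $f(0)=0$, and let $f$ have slope $1+2\gamma$ on $[1/3,2/3]$ and slope $1-\gamma$ elsewhere, so that $f(1)=1$.

Cut time into batches, ending each as soon as $\int\ell=1/(8\Lambda)$ or $\int b=1/(8z)$. A batch is *active* if it begins with $x\in[5/24,19/24]$. Use $y=f(x)+s$, with $s=0$ outside active batches. In an active batch, write $B=\int b$ and let $s'=u-v$, as follows.

1. If $\int\ell=1/(8\Lambda)$, put $\nu=B/(2z)$. Begin with $s=0$, and set $u=b/(2z)$ and $v=8\Lambda\nu\ell$.
2. Otherwise $B=1/(8z)$. Begin with a jump to $s=-B/4$. Set $u=b/2$ and $v=-sc$ until $s$ reaches 0, and set $u=v=0$ afterwards.

An incomplete last batch begins with $x<1/8$, because $x$ ends at 0. It is therefore inactive.

**Theorem 5.** *For every $\Lambda\ge1$,*
$$2-\frac4{\sqrt\Lambda+3}\le R(\Lambda)\le2-\frac1{400\sqrt\Lambda}.$$

*Proof. Upper bound.* In any batch, $\int c$ and $\int b$ are at most $1/8$. Inactive batches therefore avoid $x\in[1/3,2/3]$. Active batches stay in $[1/12,11/12]$, where $o=w=0$.

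We claim that in each active batch $0\le u\le b/2$, $0\le v\le c/2$ and $|s|\le1/16$, that $s$ ends at 0, and that
$$G:=\int v+\int s(c-b)\ge3\gamma B.\tag{7}$$

Under rule 1, we have $\int u=\int v=\nu\le1/(16\Lambda)$. Thus $s$ ends at 0, $|s|\le\nu$ and $v\le\ell/2$. Moreover, $G\ge3\nu/4=3B/(8z)$.

Under rule 2, put $d=-s$. Then $d'=dc-b/2$ while $d>0$, so $d\le e^{1/8}B/4<1/16$. The quantity $d\,e^{-\int c}$, with the integral taken from the start of the batch, begins at $B/4$ and decreases at rate at least $e^{-1/8}b/2$. It therefore reaches 0 within the batch. Finally,
$$G=\int d\cdot b\ge-2\int d\cdot d'=\frac{B^2}{16}=\frac B{128z}\ge3\gamma B.$$
This proves the claim, which also implies that $y\in[0,1]$.

We have $(1-f(x))o=f(x)w=0$ and $\int f(x)x'=0$. By (3), the operating cost is $\mathsf{OPT}-\int s(c-b)$.

For the switching cost, note that $v\le f'(x)\mu$ and $u\le f'(x)(b-w)$. The downward speed of $y$ is thus at most $f'(x)(b-w)-u$. In each active batch, $\int u$ equals $\int v$ plus the size of the initial jump. Since $y$ begins and ends at 0, its upward and downward variations agree. Using $\int(b-w)=\int\mu=\mathsf{OPT}$, we obtain
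$$\mathrm{Var}^+(y)\le\int f'(x)(b-w)-\int v\le(1-\gamma)\mathsf{OPT}+3\gamma\sum_{\text{active}}B-\int v.$$
Adding the two costs and applying (7) gives $\mathsf{ALG}\le(2-\gamma)\mathsf{OPT}$.

*Lower bound.* Assume $z>1$. In every slot, let $b=\epsilon$ and $c\in\{\epsilon/z,\epsilon z\}$. Let $y_t$ be the probability that the algorithm is on in slot $t$. Its expected cost is at least the fractional cost of $y$. Define the reference trajectory
$$r=\frac{1+(z+1)x}{z+3}.$$
Choose the upper cost in slot $t$ if $y_{t-1}\le r(t-1)$, and the lower cost otherwise. This rule uses only probabilities, so the input is oblivious. Below, $O(1)$ terms are independent of the horizon.

During slot $t$, the reference moves weakly away from $y_{t-1}$. Hence
$$|y_t-y_{t-1}|\ge|r(t)-r(t-1)|+|y_{t-1}-r(t-1)|-|y_t-r(t)|.$$
Summing gives $\mathrm{Var}^+(y)\ge\mathrm{Var}^+(r)-O(1)$.

The operating cost of $y_{t-1}$ in slot $t$ is at least that of $r$. Using $y_t$ instead saves at most $\epsilon z|y_t-y_{t-1}|$. The total variation of $y$ is at most $2\,\mathsf{ALG}$, so
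$$(1+2\epsilon z)\,\mathsf{ALG}\ge\mathsf{cost}(r)-O(1).$$

Put $V=\mathrm{Var}^+(x)$ and $E=\int(o+w)$. By (3),
$$\mathsf{cost}(r)=\mathsf{OPT}+\frac{(z+1)V+E}{z+3}+O(1).$$
We always have $\mu=(x')^++\min\{b,c\}$ and $\int|c-b|=2V+E+O(1)$. Both possible values of $c$ satisfy $|c-b|=(z-1)\min\{b,c\}$. Consequently,
$$(z-1)\mathsf{OPT}=(z+1)V+E+O(1),$$
and so $\mathsf{cost}(r)=\big(2-\frac4{z+3}\big)\mathsf{OPT}+O(1)$. Since $\mathsf{OPT}\ge T\epsilon/z$, letting $T\to\infty$ and then $\epsilon\to0$ proves the bound. □

**Remarks.** Lemma 1 gives $b\ge c_m$. In the original units, Algorithms 1 and 2 therefore need forecasts only $\lceil2\beta/(9c_m)\rceil$ slots ahead. This is three hours for the generator used in the experiments of [8]. The upper bounds in Theorems 1, 2 and 4 use forecasts for the whole horizon. The constants have not been optimized, and the improvement in Theorem 2 serves only to locate the threshold.

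## 7. CONCLUSION AND FUTURE WORK

For one generator and correct intervals, this paper determined the optimal deterministic ratio up to width $\varphi^2$ and showed that fixed plans cease to be optimal exactly there. It also determined the optimal randomized ratio to first order for narrow intervals. For wide intervals, the gain over scheduling without forecasts is of order $\log\Lambda/\Lambda$ for deterministic algorithms and $1/\sqrt\Lambda$ for randomized ones.

The exact values of $D(\Lambda)$ for $\Lambda>\varphi^2$ and of $R(\Lambda)$ for $\Lambda>1$ remain open. The upper bounds do not cover ramping constraints or intervals that can be wrong. They also do not extend directly to several generators, since dividing demand into layers can increase the relative width of a forecast.
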